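\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}

\newcommand{\fakepar}[1]{\vspace{1mm}\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mmdsq}{\mathrm{MMD}^2}
\newcommand{\ds}{\delta_\mathrm{safe}}
\newcommand{\dc}{\delta_\mathrm{class}}
\newcommand{\dm}{\delta_\mathrm{MMD}}
\newcommand{\ps}{p_\mathrm{safe}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of safety for reinforcement learning in uncertain contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that learns on hardware should stay safe even if it cannot observe the discrete context in which it operates.
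Baumann and Sch\"on address this problem by combining a kernel classifier with identification experiments, and they state a lower bound on the probability of safety.
We give a short proof of this bound.
Identification is handled by the triangle inequality, and classification by one kernel identity and one Gaussian average.
The printed constants cannot be kept: we show that the statement is false with them.
Our theorem therefore concerns the same algorithm with a corrected confidence radius and a quantified mixing assumption.
It holds for every sample size, allows adaptively collected labels, and gives a slightly larger probability of safety.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{robot} that tunes its controller on hardware has to respect its constraints in every trial.
Algorithms such as \textsc{SafeOpt}~\cite{sui,berkenkamp} certify this with high probability.
They can accommodate a discrete context, say the load that the robot carries, if they are told its value.
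Often, however, only indirect evidence such as a camera image is available.

Baumann and Sch\"on~\cite{bs} treat this situation as follows.
A classifier proposes a context, which is accepted if a lower confidence bound on its probability exceeds a threshold $\ps$.
Otherwise, the robot records a trajectory, compares it with stored ones in the maximum mean discrepancy (MMD), and adds the resulting label to the training set.
Their main result~\cite[Thm.~2]{bs} states that the subsequent experiment is safe with probability at least
\begin{equation}
\label{eqn:target}
(1-\ds)\,\ps\,(1-\dc)(1-\dm),
\end{equation}
where the three error levels belong to the learner, the classifier, and the MMD test.
The proof imports a two-sample test for dynamical systems, passes through two virtual estimators, computes with operators in feature space, and applies a self-normalized concentration inequality twice.

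Three observations shorten this route.
First, the mixing assumption of~\cite{bs} already places most trajectories of a context in one ball, so identification needs no concentration inequality.
Second, if each label is centered at its own conditional mean, random contexts and identification errors form a single noise sequence.
Third, the weights of the classifier are posterior covariances of a Gaussian process.
This identity bounds both the bias and the noise through the Cauchy--Schwarz inequality.

We do not prove the printed statement verbatim, because it is false (Proposition~\ref{prop:false}).
We prove~\eqref{eqn:target} for the same estimator, test, and acceptance rule after two repairs.
The confidence radius is corrected, and the mixing assumption, whose threshold is unrestricted in~\cite{bs}, is tied to the threshold of the test.
Section~\ref{sec:eval} lists the changes.

\fakepar{Contributions}
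This article provides
\begin{itemize}
\item an elementary guarantee for context identification;
\item a single lemma, proved in full, in place of the four lemmas and the corollary on classification in~\cite{bs};
\item a proof of~\eqref{eqn:target} that accounts for the reuse of the stored trajectories;
\item a counterexample for the printed radius.
\end{itemize}

\section{Related work}

The algorithm, the bound~\eqref{eqn:target}, and the final distinction of two cases are due to~\cite{bs}, which is the closest work.
Our tools are known, and we indicate their origins here.

\fakepar{Safe learning}
\textsc{SafeOpt} was introduced in~\cite{sui} and extended to several constraints and known contexts in~\cite{berkenkamp}.
Like~\cite{bs}, we use the learner as a black box.

\fakepar{Context identification}
The guarantee in~\cite{bs} is taken from~\cite{solowjow}, which transfers the kernel two-sample test~\cite{gretton} to dependent data.
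We instead fix a good value of an independent copy, a standard way of undoing symmetrization (cf.~\cite[Ch.~6]{lt}).

\fakepar{Classification}
The classifier is the conditional mean embedding of~\cite{hsu}.
Its analysis in~\cite{bs} rests on~\cite{cg,fiedler} and on the sub-Gaussian constants of~\cite{buldygin}.
Our noise estimate is the fixed-time case of the self-normalized bound of~\cite{aps,ay}.
We prove it by the method of mixtures~\cite{pena} with a Gaussian process as the mixing law, an idea from~\cite{cg} that is also used in~\cite{flynn}.
We need neither the second mixture nor the stopping time of~\cite{cg}.
A proof by rank-one updates appears in~\cite{maran}.
The link between posterior variance and worst-case bias is known~\cite{kanagawa,vakili}, and we treat label errors in the way bounded perturbations are treated in~\cite{maddalena,bogunovic,maran}.
Related bounds exist for vector-valued regression~\cite{massiani} and for a Nadaraya--Watson classifier~\cite{murali}.

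\section{Problem setting and background}

We first describe what is required of the learner and then how the data arise.
Throughout, $\ps,\ds,\dc,\dm\in(0,1)$.

\subsection{Background}

The dynamics of the system depend on a context in $\mathcal{C}=\{1,\ldots,m\}$.
Before an experiment, the learner receives an estimate $\hat c$ of the true context $c^*$ and selects policy parameters $a$.
The experiment is \emph{safe} if $g_i(a,c^*)\ge0$ for all constraint functions $g_i$.

\begin{assume}
\label{ass:learner}
$\Prob(\mathrm{safe}\mid\hat c=c^*)\ge1-\ds$.
\end{assume}

This is the only property of the learner used in~\cite{bs}, where it is drawn from Assumptions~1--3 and~6 of that paper and from~\cite[Thm.~1]{berkenkamp}.
The latter theorem assumes a known bound on the reproducing kernel Hilbert space (RKHS) norm of reward and constraints, sub-Gaussian noise, and safe initial parameters.
It asserts that \textsc{SafeOpt}, tuned to the level $\ds$, then evaluates only safe parameters with probability at least $1-\ds$.

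\subsection{Problem setting}

One reference trajectory $X_c$ is stored for each context.
Fix $n\ge0$.
The indices $j=1,\ldots,n$ refer to the rounds that supplied training data, and $j=n+1$ to the current round.
In round $j$, we measure $y_j\in\mathcal{Y}\subseteq\mathbb{R}^s$, the hidden context is $c_j$, and an identification experiment yields a label $\ell_j$.
Thus $c^*=c_{n+1}$, and $\ell_{n+1}$ is seen only if we ask for it.

Let $\F_j$ be the $\sigma$-algebra generated by the reference trajectories, $y_1,\ldots,y_j$, and $\ell_1,\ldots,\ell_{j-1}$.
The sampling model, which~\cite{bs} leaves implicit, is
\[
\Prob(c_j=c\mid\F_j)=p_c(y_j)
\]
with unknown functions $p_c$.
Given $\F_j$ and $c_j=c$, the trajectory recorded in round $j$ is a fresh draw from the law of $X_c$.
The measurement $y_j$ may depend on the past in any way.
In particular, we may label only those rounds in which the classifier was unsure.

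\section{Preliminaries}

Next, we recall the two ways of obtaining $\hat c$.

\subsection{Context identification}

Let $k_\mathrm{mmd}$ be a positive definite kernel on the state space with $0\le k_\mathrm{mmd}\le B$.
A sub-sampled trajectory $X=(x_1,\ldots,x_r)$ has the embedding $\phi(X)=\frac1r\sum_i k_\mathrm{mmd}(x_i,\cdot)$, and
\[
\mmdsq(X,X')=\|\phi(X)-\phi(X')\|^2\le2B.
\]
The label of $X$ is the first $c$ with $\mmdsq(X,X_c)<\tau$.
If there is none, the label is $0$, which counts as an error.
For a stationary trajectory, $\mu_c=\E\phi(X_c)$ is the embedding of the stationary law.
Assumption~4 and Definition~1 of~\cite{bs} then read as follows.

\begin{assume}
\label{ass:mixing}
Each $X_c$ is stationary and satisfies $\Prob(\mmdsq(X_c,\bar X_c)\ge\kappa)<\epsilon$, where the trajectory $\bar X_c$ is independent of $X_c$.
For $c\ne c'$, we have $\|\mu_c-\mu_{c'}\|^2>\eta$.
\end{assume}

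We require $\kappa$ and $\epsilon$ to be small enough that
\begin{equation}
\label{eqn:calib}
\begin{gathered}
2\sqrt\kappa\le\sqrt\tau\le\sqrt\eta-4\sqrt\kappa-2\epsilon\sqrt{2B},\\
(m+1)\epsilon\le\dm.
\end{gathered}
\end{equation}

\subsection{Classification}

Let $k$ be a continuous positive definite kernel on $\mathcal{Y}$, for example the Gaussian kernel, with RKHS $\mathcal{H}_k$.
We keep Assumption~5 of~\cite{bs}.

\begin{assume}
\label{ass:rkhs}
Each $p_c$ lies in $\mathcal{H}_k$, and $\|p_c\|_k^2\le\Gamma$.
\end{assume}

For $n\ge1$ and a regularization parameter $\lambda>0$, put $\nu=n\lambda$, $K=(k(y_i,y_j))_{i,j\le n}$, and $K_y=(k(y,y_j))_{j\le n}$.
The classifier is
\[
\hat p_c(y)=\sum_{j=1}^n w_j\mathbf{1}\{\ell_j=c\},\qquad w=(K+\nu I)^{-1}K_y.
\]
We also write $D=\log\det(I+K/\nu)$,
\[
k_n(y,y')=k(y,y')-K_y^\top(K+\nu I)^{-1}K_{y'},
\]
and $\varrho(y)=\sqrt{k_n(y,y)}$.
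Since $K_y-Kw=\nu w$, we have
\begin{equation}
\label{eqn:key}
k_n(y,y_j)=\nu w_j\qquad(j\le n).
\end{equation}

We use two textbook facts.
Hoeffding's lemma~\cite{hoeffding} states that $\E e^{\theta\xi}\le e^{\theta^2/8}$ for all real $\theta$ if $\xi$ is centered and lies in an interval of length one.
Next, let $G$ and $G_n$ be centered Gaussian processes with covariances $k/\nu$ and $k_n/\nu$.
For fixed $y_1,\ldots,y_n$ and every measurable $F\ge0$,
\begin{equation}
\label{eqn:bayes}
\E\Big[F(G)\,e^{-\frac12\sum_jG(y_j)^2}\Big]=e^{-D/2}\,\E F(G_n).
\end{equation}
This is Bayes' rule for Gaussian process regression with unit noise variance and all observations equal to zero~\cite[Sec.~2.2]{rw}.

\section{Safety in uncertain contexts}

We analyze identification first, then classification, and finally the algorithm that combines them.

\subsection{Identification by the triangle inequality}

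All labels are computed from the same reference trajectories, so their errors are dependent.
We therefore single out an event on which the references are good.

\begin{prop}
\label{prop:id}
Under Assumption~\ref{ass:mixing} and~\eqref{eqn:calib}, there is an event $\mathcal{L}\in\F_1$ with $\Prob(\mathcal{L})\ge1-m\epsilon$ on which
\[
\Prob(\ell_j\ne c_j\mid\F_j)\le\epsilon\qquad(j\le n+1).
\]
\end{prop}
\begin{proof}
By independence and Fubini's theorem, some value $u_c$ of $\phi(\bar X_c)$ satisfies $\Prob(\|\phi(X_c)-u_c\|\ge\sqrt\kappa)<\epsilon$.
Hence
\[
\|\mu_c-u_c\|\le\E\|\phi(X_c)-u_c\|\le\sqrt\kappa+\epsilon\sqrt{2B}.
\]
Call a trajectory $X$ of context $c$ \emph{typical} if $\|\phi(X)-u_c\|<\sqrt\kappa$.
The embeddings of two typical trajectories are less than $2\sqrt\kappa$ apart if their contexts agree, and more than $\sqrt\eta-4\sqrt\kappa-2\epsilon\sqrt{2B}$ apart otherwise.
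Let $\mathcal{L}$ be the event that all $m$ references are typical.
On $\mathcal{L}$, every typical trajectory is labeled correctly by~\eqref{eqn:calib}, and a fresh trajectory is typical with probability at least $1-\epsilon$.
\end{proof}

\subsection{A confidence bound for the classifier}

Define the radius
\begin{equation}
\label{eqn:radius}
\Delta(y)=\varrho(y)\Bigg(\sqrt\Gamma+\sqrt{\frac{D+2\log(m/\dc)}{4\nu}}\Bigg)+\epsilon\|w\|_1.
\end{equation}
For $n=0$, set $\hat p_c=0$ and $\Delta=1$.

\begin{lem}
\label{lem:class}
In the setting of Proposition~\ref{prop:id} and under Assumption~\ref{ass:rkhs}, there is an event $\mathcal{E}\subseteq\mathcal{L}$ in $\F_{n+1}$ with $\Prob(\mathcal{E}\mid\mathcal{L})\ge1-\dc$ on which
\[
|\hat p_c(y)-p_c(y)|\le\Delta(y)\qquad(c\in\mathcal{C},\ y\in\mathcal{Y}).
\]
\end{lem}
\begin{proof}
The case $n=0$ is trivial.
Fix $c$, and put $q_j=\Prob(\ell_j=c\mid\F_j)$ and $\xi_j=\mathbf{1}\{\ell_j=c\}-q_j$.
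On $\mathcal{L}$, Proposition~\ref{prop:id} gives $|q_j-p_c(y_j)|\le\epsilon$, so $|\hat p_c(y)-p_c(y)|$ is at most
\[
\Big|p_c(y)-\sum_jw_jp_c(y_j)\Big|+\Big|\sum_jw_j\xi_j\Big|+\epsilon\|w\|_1.
\]

\emph{Bias.}
Every $f\in\mathcal{H}_k$ satisfies
\[
\langle f,k_n(y,\cdot)\rangle_k=f(y)-\sum_jw_jf(y_j).
\]
With $f=k_n(y,\cdot)$ and~\eqref{eqn:key}, this gives $\|k_n(y,\cdot)\|_k^2=\varrho(y)^2-\nu\|w\|_2^2\le\varrho(y)^2$.
With $f=p_c$, Cauchy--Schwarz then bounds the first term by $\sqrt\Gamma\varrho(y)$.

\emph{Noise.}
Take $G$ jointly measurable\footnote{For instance, $G=\nu^{-1/2}\sum_i\gamma_ie_i$, where $(e_i)$ is an orthonormal basis of the separable space $\mathcal{H}_k$ and the $\gamma_i$ are independent standard normal variables. Set $G(y)=0$ where the series diverges.} and independent of the data, and average over $G$ alone to define
\[
M_c=\E_G\exp\sum_{j=1}^n\Big(2\xi_jG(y_j)-\tfrac12G(y_j)^2\Big).
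\]
For fixed $G$, Hoeffding's lemma shows that the exponential of the $j$th summand has conditional mean at most one given $\F_j$.
Successive conditioning and Fubini's theorem yield $\E[M_c\mid\F_1]\le1$.
By Markov's inequality and a union bound, the event $\mathcal{E}=\mathcal{L}\cap\{\max_cM_c\le m/\dc\}$ has the stated probability.

Now hold the data fixed and put $S=\sum_j\xi_jG_n(y_j)$.
By~\eqref{eqn:bayes},
\[
M_c=e^{-D/2}\,\E e^{2S}=e^{2\Var S-D/2}.
\]
By~\eqref{eqn:key}, the covariance of $S$ and $G_n(y)$ is $\sum_jw_j\xi_j$.
Cauchy--Schwarz gives
\[
\Big(\sum_jw_j\xi_j\Big)^2\le\frac{\varrho(y)^2}{\nu}\Var S=\varrho(y)^2\,\frac{D+2\log M_c}{4\nu}.
\]
On $\mathcal{E}$, this is the required bound on the second term.
\end{proof}

\subsection{Safe learning}

Algorithm~\ref{alg:safe} restates the decision rule of~\cite{bs}.
Its output $\hat c$ is passed to the learner.

\begin{algorithm}
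\small
\caption{Choice of the context, following~\cite{bs}.}
\label{alg:safe}
\begin{algorithmic}[1]
\State \textbf{Input:} $y=y_{n+1}$ and the threshold $\ps$
\If{$\hat p_c(y)-\Delta(y)>\ps$ for some $c\in\mathcal{C}$}
\State \Return the first such $c$
\EndIf
\State Record a trajectory and compute its label $\ell_{n+1}$
\State Add $(y,\ell_{n+1})$ to the training set
\State \Return $\ell_{n+1}$
\end{algorithmic}
\end{algorithm}

\begin{theo}
\label{thm:safe}
Let Assumptions~\ref{ass:learner}--\ref{ass:rkhs} and~\eqref{eqn:calib} hold.
Run Algorithm~\ref{alg:safe} with the radius~\eqref{eqn:radius} or with any larger $\F_{n+1}$-measurable radius.
Then, for every $n\ge0$,
\begin{align*}
&\Prob(\mathrm{safe})\\
&\quad\ge(1-\ds)(1-\dc)(1-m\epsilon)\min\{\ps,1-\epsilon\}\\
&\quad\ge(1-\ds)\,\ps\,(1-\dc)(1-\dm).
\end{align*}
\end{theo}
\begin{proof}
Condition on $\F_{n+1}$.
This determines whether $\mathcal{E}$ occurs and which context, if any, the classifier accepts.
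Suppose that $\mathcal{E}$ occurs.
An accepted context $c$ is correct with probability $p_c(y_{n+1})>\ps$ by Lemma~\ref{lem:class}.
If none is accepted, the label is correct with probability at least $1-\epsilon$ by Proposition~\ref{prop:id}.
Thus
\[
\Prob(\hat c=c^*)\ge\Prob(\mathcal{E})\min\{\ps,1-\epsilon\}.
\]
Since $\Prob(\mathcal{E})\ge(1-\dc)(1-m\epsilon)$, Assumption~\ref{ass:learner} gives the first inequality.
For the second, the minimum is at least $\ps(1-\epsilon)$, and $(1-m\epsilon)(1-\epsilon)\ge1-\dm$ by~\eqref{eqn:calib}.
\end{proof}

The pseudocode in~\cite{bs} may start an identification before it has tried all contexts.
The proof permits this, since that decision is also determined by $\F_{n+1}$.

\begin{remark}
As in~\cite{bs}, $n$ is a given size of the training set.
At a fixed time of an online run, this size is random.
In that case, replace $\dc$ by $\dc/(n(n+1))$ in~\eqref{eqn:radius}, and continue the training sequence with fictitious rounds.
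A union bound makes Lemma~\ref{lem:class} hold for all $n$ at once, and the proof of Theorem~\ref{thm:safe} applies with the history at that time in place of $\F_{n+1}$.
\end{remark}

\section{Evaluation}
\label{sec:eval}

The proof is now complete.
We compare its statement with the printed one and discuss its limits.

\subsection{Comparison}

\fakepar{Identification}
In~\cite{bs}, $\kappa$ is arbitrary.
The mixing condition then holds with $\kappa>2B$ for every stationary process, including one that is frozen at a random initial state.
Some restriction such as~\eqref{eqn:calib} is therefore needed.
The printed values of $\tau$ and $\eta$ are of order $r^{-1/2}$, with $\tau\le\eta/2$ if $\epsilon\le\dm$.
They satisfy~\eqref{eqn:calib} for all large $r$ whenever $\sqrt\kappa+\epsilon=o(r^{-1/4})$.
This is the case if $\E\,\mmdsq(X_c,\bar X_c)=O(1/r)$, as for independent samples, because Markov's inequality then allows $\epsilon=r^{-1/3}$ and $\kappa=O(r^{-2/3})$.

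\fakepar{Classification}
The radius printed in~\cite[Cor.~1]{bs} is
\[
\Delta'(y)=\varrho(y)\Big(\sqrt\Gamma+\frac{b}{\sqrt\nu}\Big)+(1-\dm)\sum_jw_j,
\]
where, with $D'=\log\det(K+\max\{1,\nu\}I)$,
\begin{align*}
b={}&\tfrac14\sqrt{D'-2\log\dc}\\
&+\frac{(1-2\dm)\sqrt{D'-2\log\dm}}{2\log((1-\dm)/\dm)}.
\end{align*}
The radius~\eqref{eqn:radius} makes four corrections.
\begin{enumerate}
\item The factor $1/4$ is the variance of a fair coin. The sub-Gaussian parameter is its square root, $1/2$.
\item For $\nu<1$, the matrix $K$ in the determinant has to be divided by $\nu$, as in the corrected version of~\cite{fiedler}. For $\nu\ge1$, we have $D\le D'$.
\item The accepted context depends on the data, so we divide $\dc$ among the $m$ contexts.
\item Label errors have probability at most $\epsilon$, and weights can be negative. The last term thus becomes $\epsilon\|w\|_1$.
\end{enumerate}
The second summand of $b$ is then unnecessary, and Theorem~\ref{thm:safe} holds with or without it.

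These corrections do not obtain safety by disabling the classifier.
If all training inputs equal $y$ and $k(y,y)=1$, then $\Delta(y)\le\sqrt{\Gamma\lambda}+\epsilon+O(n^{-1/2})$.
In the same situation, the printed lower bound $\hat p_c(y)-\Delta'(y)$ never exceeds $\dm$.
At other inputs, the printed radius is too small.

\begin{prop}
\label{prop:false}
There is an instance with two contexts, i.i.d.\ data, a Gaussian kernel, and error-free identification that satisfies Assumption~\ref{ass:learner} above and Assumptions~1--6 of~\cite{bs}, and for which the following holds.
With the radius $\Delta'$, the experiment at $n=2$ is safe with probability $29/30$, whereas~\eqref{eqn:target} exceeds $29/30$.
\end{prop}
The construction is given in the appendix.

\subsection{Limitations}

We do not claim that our repairs are the smallest possible.
For short trajectories, the printed thresholds need not satisfy~\eqref{eqn:calib}, and Theorem~\ref{thm:safe} then does not apply to them.
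Further, the guarantee of~\cite{berkenkamp} presupposes that the learner's own past observations carry their true contexts.
Like~\cite{bs}, we do not analyze how mislabeled observations affect Assumption~\ref{ass:learner}.
Lastly, the counterexample uses extreme hyperparameters and says nothing against the experiments reported in~\cite{bs}.

\section{Conclusions}

After its constants are repaired, the safety bound of Baumann and Sch\"on follows from Hoeffding's lemma, Gaussian conditioning, and elementary inequalities.
The argument needs no two-sample concentration theorem, no operators in feature space, and only one noise estimate.
It uses the MMD only through Proposition~\ref{prop:id}, so any identification method with the same guarantee can take its place.

\appendix[Proof of Proposition~\ref{prop:false}]

\emph{The instance.}
Let the measurements be independent and uniform on $\mathcal{Y}=\{1,\ldots,10\}\cup\{N+1,\ldots,N+10\}$, with $p_1=1/3$ and $p_2=2/3$ everywhere.
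Take $k(y,y')=\exp(-h^2(y-y')^2/2)$ and $\lambda=h^3$.
Set $\dc=1/31$, $\ds=1-\ps=10^{-4}$, and $\dm\le10^{-4}$.
Then~\eqref{eqn:target} is at least $0.9997\cdot30/31>29/30$.
We will choose $\dm$ small, then $N$ large, and then $h$ small.

The two contexts hold the state at two different constant values, and $k_\mathrm{mmd}$ is Gaussian.
The mixing condition holds for all $\kappa,\epsilon>0$, and we take $\epsilon=\dm$.
For large $r$, the printed $\tau$ and $\eta$ lie below the squared MMD of the two contexts, so identification is exact.

A single $\Gamma$ works for all small $h$.
Indeed, $k(y,y')=\sum_{i\ge0}\psi_i(hy)\psi_i(hy')$ with $\psi_i(x)=x^ie^{-x^2/2}/\sqrt{i!}$, so each $\psi_i(h\,\cdot)$ has norm at most one.
Let $Q_h$ be the polynomial of degree at most $19$ that interpolates $e^{x^2/2}$ on $h\mathcal{Y}$.
Its coefficients converge to the Taylor coefficients as $h\to0$.
Hence the constant function $1=Q_h(hy)e^{-h^2y^2/2}$ on $\mathcal{Y}$ has bounded norm.

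The first round uses identification because there are no data.
So does the second, because its single weight lies in $(0,1)$ and thus $\hat p_c-\Delta'\le\dm<\ps$.
In the third round, $n=2$, $\nu=2h^3$, and $D'\to\log3$ as $h\to0$.
The first summand of $b$ tends to $\frac14\sqrt{\log2883}$, which is less than $1/\sqrt2$ since $2883<e^8$.
The limit of the second summand vanishes as $\dm\to0$.
Fix $\dm$ so that $b\to b_0<1/\sqrt2$.

\emph{A wrong acceptance.}
Write $y=y_3$.
Let $A$ be the event that $y_1,y_2$ are distinct points of the block not containing $y$, the one nearer to $y$ has label $1$, and the other has label $2$.
For every $y$,
\[
\Prob(A\mid y)=\tfrac12\cdot\tfrac9{20}\cdot\tfrac13\cdot\tfrac23=\tfrac1{20}.
\]
On $A$, call the nearer point $y_1$.
The weights of linear extrapolation are $v_1=(y-y_2)/(y_1-y_2)$ and $v_2=1-v_1$.
They satisfy $v_1\ge\max\{1,(N-9)/9\}$ and $\|v\|_2\le\sqrt2\,v_1$.
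As $h\to0$,
\[
w_1\pm w_2=\frac{k(y,y_1)\pm k(y,y_2)}{1\pm k(y_1,y_2)+\nu}\to v_1\pm v_2,
\]
so $w\to v$.
Moreover, $\varrho(y)^2$ is the minimum over $u\in\mathbb{R}^2$ of
\[
\|k(y,\cdot)-u_1k(y_1,\cdot)-u_2k(y_2,\cdot)\|_k^2+\nu\|u\|_2^2.
\]
At $u=v$, the terms of order $1$ and $h^2$ in the first norm cancel, because $v_1+v_2=1$ and $v_1y_1+v_2y_2=y$.
Thus $\varrho(y)^2\le O(h^4)+\nu\|v\|_2^2$.
It follows that $\varrho(y)\to0$ and $\limsup\varrho(y)/\sqrt\nu\le\sqrt2\,v_1$.
Since $\hat p_1(y)=w_1$,
\[
\liminf_{h\to0}\big(\hat p_1(y)-\Delta'(y)\big)\ge(1-\sqrt2\,b_0)v_1-1,
\]
which exceeds one for large $N$.
There are finitely many triples $(y_1,y_2,y)$, so for small $h$ the algorithm returns $\hat c=1$ throughout $A$.
It is therefore wrong with probability at least $\frac1{20}\cdot\frac23=\frac1{30}$, whatever the learner does.

\emph{The learner.}
Let there be two policy parameters, the first safe in both contexts and the second safe only in context $1$, with exact measurements of reward and constraints.
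Assumptions~1--3 of~\cite{bs} hold on this finite set.
The learner plays the second parameter if $A$ occurs and $\hat c=1$, and the first otherwise.
It is safe whenever $\hat c=c^*$, and it fails exactly on $A\cap\{c^*=2\}$, an event of probability $1/30$.
Since $\Prob(A\mid c^*,y)=1/20$, safety is independent of $y$ given the context, which is Assumption~6 of~\cite{bs}.\hfill$\square$

\end{document}
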